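# NONEXPANSIVE BREGMAN PROJECTIONS IN $\ell_p$ SPACES: CRITICAL EXPONENTS AND AN OBSTRUCTION FOR A SPLIT MINIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godwin, Alakoya, Mewomo and Yao proposed a split minimization algorithm built from Bregman proximal operators, which they state to be firmly nonexpansive in norm. We determine all closed convex subsets of a real $\ell_p$ space of dimension at least two, $1<p<\infty$, $p\ne2$, whose Bregman projection for the kernel $\|\cdot\|^p/p$ is nonexpansive. Each of them is cut out of a box by inequalities $|x_ix_j|\ge\gamma_{ij}$ between coordinates of constant sign. For $p>2$, an explicit inequality decides which sets of this form qualify. All of them qualify exactly when $2<p\le4$ in dimension two, and exactly when $2<p\le p_0\approx3.53$ in higher dimensions. Some set other than a box qualifies exactly when $2<p<p_1\approx5.44$. For each qualifying set other than a box, we construct a solvable split minimization problem with nonexpansive proximal operators on which the algorithm can remain at a non-solution.

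**Keywords.** Bregman projection; Critical exponent; Nonexpansive retraction; Proximal operator; Split minimization problem.

## 1. INTRODUCTION

Let $T:E\to E_1$ be a bounded linear operator between real Banach spaces, and let $C\subset E$ and $Q\subset E_1$ be closed convex sets. The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Tx\in Q$. Byrne [2] solved it in Euclidean spaces by the CQ algorithm, which Schöpfer, Schuster and Louis [3] extended to $p$-uniformly convex and uniformly smooth spaces. Reich and Tuyen [4] treated several outputs in Hilbert spaces. Godwin, Alakoya, Mewomo and Yao [5] then considered the following problem in Banach spaces:
$$\text{find } x\in E \text{ such that } T_ix\in\arg\min f_i,\quad i=0,\dots,N. \tag{1.1}$$
Here $T_0$ is the identity and each $f_i:E_i\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. When their additional fixed point mappings are the identity, their algorithm reads
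$$\begin{cases}Jw_n=Jx_n+\theta_n(Jx_{n-1}-Jx_n),\\ r_{i,n}=T_iw_n-\mathrm{Prox}_{\lambda^i_nf_i}(T_iw_n),\\ Jx_{n+1}=\alpha_nJu+(1-\alpha_n)\big(Jw_n-\sum_{i=0}^N\beta_{i,n}\tau_{i,n}T_i^*Jr_{i,n}\big),\end{cases}\tag{1.2}$$
where $J$ is the duality mapping with exponent $p$ and the steps $\tau_{i,n}$ are self-adaptive. Strong convergence to a solution is asserted in [5, Theorem 4.1].

In [5, Section 2], two Hilbert space properties are ascribed to the Bregman proximal operator $P=\mathrm{Prox}_{\lambda f}$. Up to an evident misprint, they are
$$\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2, \tag{1.3}$$
$$\langle J(y-Py),Py-c\rangle\ge0,\quad c\in\arg\min f. \tag{1.4}$$
Property (1.3) implies that $P$ is nonexpansive. As $\lambda\to\infty$, $P$ tends to the Bregman projection onto $\arg\min f$. We are thus led to two questions. For which sets $Q$ is the Bregman projection $\Pi_Q$ nonexpansive in norm? Does nonexpansiveness of the proximal operators guarantee convergence of (1.2)?

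Earlier work addresses related questions. Bregman projections are firmly nonexpansive with respect to the Bregman distance [6], while the general estimates in norm give uniform or Hölder continuity [7, 8]. Phelps [9] proved that, in dimension at least three, all metric projections are nonexpansive only in inner product spaces. The work closest to ours is that of Beauzamy and Maurey [10] and Davis and Enflo [11], on sets that admit *some* nonexpansive retraction. Lemma 2.3 below is essentially a result of that theory. However, every closed convex subset of a normed plane admits such a retraction [12], so that theory does not decide our question even in $\ell_p^2$. Boxes are the obvious sets with nonexpansive $\Pi_Q$. For $p\neq2$, we know of no earlier example of another kind and of no earlier classification.

Our results concern $\ell_p$ spaces of dimension at least two, with $p\ne2$ and the kernel $\|\cdot\|^p/p$. They are as follows.

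(1) We characterize the sets with nonexpansive Bregman projection (Theorem 4.1). The only curved constraints that occur are hyperbolas in two coordinates.

(2) We find the exact exponents at which the answer changes (Theorem 4.2). Besides $4$, they are the roots $p_0\approx3.53$ and $p_1\approx5.44$ in $(2,\infty)$ of
$$(p-2)^{p(p-2)}=p^2-p+1\qquad\text{and}\qquad\Big(\frac{p-2}{2}\Big)^{p-2}=p+1. \tag{1.5}$$

(3) For $2<p<p_1$, we show that [5, Theorem 4.1] fails even if all proximal operators are assumed to be nonexpansive (Theorem 5.1). For every $p>2$, if $f$ has minimizers and (1.3) holds for all $\lambda$, then $f$ is constant or its minimizer is unique (Corollary 5.1).

## 2. PRELIMINARIES

Throughout, $1<p<\infty$, $p\ne2$, $1/p+1/q=1$, and $I$ is a finite or countable set with $|I|\ge2$. We work in the real space $\ell_p(I)$, with unit vectors $\mathbf e_i$. Put $\phi(s)=|s|^{p-1}\operatorname{sgn}s$, so that $(Jx)_i=\phi(x_i)$, and
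$$\Delta_p(y,x)=\frac1q\|y\|^p-\langle Jy,x\rangle+\frac1p\|x\|^p .$$

The letter $Q$ always denotes a nonempty closed convex set, and $N_Q(z)$ is its normal cone at $z$. The Bregman projection $\Pi_Qy$ is the minimizer of $\Delta_p(y,\cdot)$ over $Q$. It is continuous in $y$ when $I$ is finite. We use the standard facts (see [5, 7]) that, for $z,c\in Q$,
$$z=\Pi_Qy\iff Jy-Jz\in N_Q(z), \tag{2.1}$$
$$\Delta_p(y,\Pi_Qy)+\Delta_p(\Pi_Qy,c)\le\Delta_p(y,c). \tag{2.2}$$

We define $\mathrm{Prox}_{\lambda f}(y)$ as the minimizer of $f+\lambda^{-1}\Delta_p(y,\cdot)$. The formula printed in [5] has the arguments of $\Delta_p$ in the other order. Ours is the standard order of [6], which [5] cites, and it gives $\Pi_Q$ for the indicator function of $Q$, as used in [5, Example 6.2].

Changes of sign of coordinates are isometries that commute with $J$, and we use them freely. For finite $A\subset I$, let $Q_A$ be the closure of $\{x|_A:x\in Q\}$. We write $Q_{ij}$ for $Q_{\{i,j\}}$, and $\operatorname{med}$ for the coordinatewise median of three vectors.

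**Lemma 2.1.** *If $\limsup_n\Delta_p(y,x_n)\le\Delta_p(y,\Pi_Qy)$ and all weak cluster points of $\{x_n\}$ lie in $Q$, then $x_n\rightharpoonup\Pi_Qy$.*

*Proof.* The function $\Delta_p(y,\cdot)$ is coercive and weakly lower semicontinuous, and it has a unique minimizer over $Q$. □

**Lemma 2.2.** [13, Theorem 18.8] *A closed convex subset of $\mathbb R^m$ with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique.*

The next lemma uses the minimal points of [10] and is essentially known [11]. We prove the form that we need.

**Lemma 2.3.** *If there is a nonexpansive retraction of $\ell_p(I)$ onto $Q$, then $Q$ is closed under $\operatorname{med}$, and*
$$Q=\{x\in\ell_p(I):(x_i,x_j)\in Q_{ij}\text{ for all }i\ne j\}. \tag{2.3}$$

*Proof.* For positive weights $\omega_l$, let $M_\omega(s_1,\dots,s_k)$ be the minimizer of $s\mapsto\sum_l\omega_l|s-s_l|^p$. This mean is nondecreasing in each variable and commutes with translations, so it is $1$-Lipschitz for the maximum norm. Call a closed convex set *stable* if it is closed under all $M_\omega$, applied coordinatewise.

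For $c^1,\dots,c^k\in Q$, the retraction does not increase $\sum_l\omega_l\|x-c^l\|^p$. Hence the unique minimizer of this sum lies in $Q$. Thus $Q$ is stable. So are the sets $Q_A$ and all products of closed intervals.

*Step 1. A stable set $K\subset\mathbb R^m$ is an intersection of half-spaces whose normals have at most two nonzero entries.*

The sets $K+[-\varepsilon,\varepsilon]^m$ are stable and decrease to $K$, so we may assume that $K$ has interior points. Let $z$ be a boundary point with a unique supporting hyperplane. Let $\nu$ be the outer normal there, and put $W=\{h:\langle\nu,h\rangle\le0\}$.

If $h,h'\in\operatorname{int}W$, then $z+sh,z+sh'\in K$ for some $s>0$. The mean of $z,z+sh,z+sh'$ with weights $1,\delta,\delta$ is a point $z+d\in K$, where
$$Jd=\delta\,[J(sh-d)+J(sh'-d)].$$
As $\delta\to0$, we have $d\to0$ and $Jd/\delta\to s^{p-1}(Jh+Jh')$. Since $d\in W$ and $J(W)$ is a closed cone, $J^{-1}(Jh+Jh')\in W$. By continuity, this holds for all $h,h'\in W$. Since $J$ is odd, $h,h'\in\nu^\perp$ therefore implies $J^{-1}(Jh+Jh')\in\nu^\perp$.

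Suppose that three entries of $\nu$, say $\nu_1,\nu_2,\nu_3$, are nonzero. Taking $h=\mathbf e_1/\nu_1-\mathbf e_3/\nu_3$ and $h'=\mathbf e_2/\nu_2-\mathbf e_3/\nu_3$ gives $2=2^{1/(p-1)}$, a contradiction. Lemma 2.2 completes Step 1.

*Step 2. Medians.* A half-space $ax_i+bx_j\le r$ is closed under $\operatorname{med}$. Indeed, one of any three points has both $ax_i$ and $bx_j$ at least as large as the corresponding medians.

Given three points of $Q$, intersect $Q$ with the smallest product of intervals containing them. The result $K$ is stable and compact. By Step 1, the restriction of the median to any finite $A$ lies in $K_A$. By compactness, the median lies in $K$.

*Step 3. Proof of (2.3).* Let $x$ belong to the right side. By Step 1, $x|_A\in Q_A$ for every finite $A$. Hence some sequence $d^k\in Q$ tends to $x$ coordinatewise. Fix $c\in Q$. By dominated convergence, $\operatorname{med}(c,d^k,d^l)\to\operatorname{med}(c,d^k,x)$ in norm as $l\to\infty$, and $\operatorname{med}(c,d^k,x)\to x$ in norm as $k\to\infty$. Hence $x\in Q$. □

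**Lemma 2.4.** *Each equation in (1.5), as well as the equation $(p-2)^{p-2}=p$, has exactly one root in $(2,\infty)$. The left side is the smaller one before the root and the larger one after it. The root of the last equation is $4$.*

*Proof.* While the base on the left is at most $1$, the left side is smaller. After that, its logarithmic derivative is at least $1$, whereas that of the right side is at most $5/7$. □

## 3. THE PROPOSED CLASS OF SETS

A *box* is a nonempty set $B=\{x\in\ell_p(I):x_i\in B_i\text{ for all }i\}$, where the $B_i$ are closed intervals, possibly unbounded or degenerate. The projection $\Pi_B$ truncates each coordinate, so it is nonexpansive and satisfies (1.4).

**Definition 3.1.** A nonempty set is *hyperbolic* if it has the form
$$Q=\{x\in B:|x_ix_j|\ge\gamma_{ij}\text{ for all }ij\in G\}. \tag{3.1}$$
Here $B$ is a box, $G$ is the edge set of a simple graph on $I$, and $\gamma_{ij}>0$. We require that $B_i\subset[0,\infty)$ or $B_i\subset(-\infty,0]$ whenever $i$ lies on an edge.

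Hyperbolic sets are closed and convex. After changing signs, we always assume that the coordinates lying on edges are positive on $Q$.

**Definition 3.2.** Let $H\subset G$ be the nonempty edge set of a finite connected bipartite graph with vertex set $V$. Choose $\sigma\in\{-1,1\}^V$ with $\sigma_i=-\sigma_j$ for $ij\in H$. For $z\in(0,\infty)^V$, put
$$z(\vartheta)=(z_ie^{\sigma_i\vartheta})_{i\in V},\qquad\pi_i=z_i^p/\|z\|^p. \tag{3.2}$$
The pair $(H,z)$ is a *slide* of $Q$ if $z_iz_j=\gamma_{ij}$ for $ij\in H$ and, for every $\vartheta$ near $0$, the vector $z(\vartheta)$ is the restriction of a point of $Q$.

For $p>2$, a probability vector $\pi$, and numbers $t_i\le1$, define
$$\kappa=\frac{p(p-2)}{(p-1)^2}\in(0,1),\qquad L(\pi,t)=\frac{(p-1)\big(\sum_i\pi_i|t_i|^\kappa\big)^{1/q}}{p-\sum_i\pi_it_i}.$$

**Condition (L).** For every slide $(H,z)$ and all numbers $\mu_{ij}\ge0$ indexed by the edges of $H$,
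$$L(\pi,t)\le1,\qquad\text{where } t_i=1-\frac1{\pi_i}\sum_{j:\,ij\in H}\mu_{ij}. \tag{3.3}$$

**Remark 3.1.** A slide is a curve along which a connected group of constraints stays active. The $\mu_{ij}$ are normalized multipliers for these constraints, and $L$ will turn out to be the norm of a derivative of the projection.

## 4. ANALYSIS OF NONEXPANSIVENESS

We first reduce the question to the plane and find the possible shapes there.

**Lemma 4.1.** *If $\Pi_Q$ is nonexpansive, then so is $\Pi_{Q_A}$ for every finite $A\subset I$.*

*Proof.* Write points as $(a,b)\in\ell_p(A)\oplus_p\ell_p(I\setminus A)$. Given $y\in\ell_p(A)$, put $b_0=0$ and $(a_{k+1},b_{k+1})=\Pi_Q(y,b_k)$. For $(a,b)\in Q$, (2.2) gives
$$\Delta_p(y,a_{k+1})+\Delta_p(b_{k+1},b)\le\Delta_p(y,a)+\Delta_p(b_k,b).$$
By summation and convexity, the averages $\bar a_n=\frac1n\sum_{k=1}^na_k\in Q_A$ satisfy
$$\Delta_p(y,\bar a_n)\le\Delta_p(y,a)+\Delta_p(0,b)/n.$$
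Since $(a,b)\in Q$ is arbitrary, Lemma 2.1 yields $\bar a_n\to\Pi_{Q_A}y$. Repeat the construction for $y'$. Then
$$\|a_{k+1}-a'_{k+1}\|^p+\|b_{k+1}-b'_{k+1}\|^p\le\|y-y'\|^p+\|b_k-b_k'\|^p.$$
Summation and convexity give $\|\bar a_n-\bar a_n'\|\le\|y-y'\|$. Now let $n\to\infty$. □

**Lemma 4.2.** *Suppose that $Q\subset\ell_p^2$ is not a box and that $\Pi_Q$ is nonexpansive. Let $B=B_1\times B_2$ be the smallest box containing $Q$. Then $p>2$ and, after changes of sign,*
$$B\subset[0,\infty)^2,\qquad Q=\{x\in B:x_1x_2\ge\gamma\}$$
*for some $\gamma>0$. Moreover, $Q$ contains an open arc of the hyperbola $x_1x_2=\gamma$.*

*Proof.* Both intervals $B_i$ are nondegenerate. The connected set $\operatorname{int}B$ contains the relative interior of $Q$ and is not contained in $Q$. Hence $\Sigma=\partial Q\cap\operatorname{int}B$ is nonempty. Every nonzero normal at a point of $\Sigma$ has two nonzero entries. After changing signs, we may assume that some such normal has two negative entries.

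Then $g(s)=\min\{r:(s,r)\in Q\}$ is finite and convex on $\operatorname{int}B_1$. The points of $\Sigma$ that have a normal with two negative entries form the graph of $g$ over the open interval $U=\{s:g'_+(s)<0\}$. Also,
$$\inf U=\inf B_1,\qquad\inf_Ug=\inf B_2. \tag{4.1}$$

*Step 1. A differential equation.* Let $s\in U$ be a point of differentiability of $g$ with $sg(s)\ne0$. Put $z=(s,g(s))$, $\nu=(g'(s),-1)$ and $y_r=J^{-1}(Jz+r\nu)$. By (2.1), $\Pi_Qy_r=z$ for $r\ge0$. Hence $\|y_r-c\|\ge\|z-c\|$ for all $c\in Q$. Differentiation at $r=0$ gives
$$\sum_{i=1}^2\phi(z_i-c_i)\,|z_i|^{2-p}\nu_i\ge0.$$
Divide by $|c_1-s|^{p-1}$ and let $c\to z$ along the graph from each side. We obtain $|s|^{2-p}g'(s)=|g(s)|^{2-p}\phi(g'(s))$. Since $p\ne2$ and $g'(s)<0$, this means that $g'(s)=-|g(s)/s|$.

The product $sg(s)$ has at most two zeros in $U$, and they divide $U$ into open intervals. The function $g$ is locally Lipschitz, so we can integrate on each of them. If $sg(s)<0$ there, then $g$ is linear. If $sg(s)>0$ there, then $g(s)=\gamma/s$ with $\gamma>0$, and convexity forces $s>0$.

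*Step 2. The case $p<2$ is impossible.* Fix one of these intervals and a point $s_0$ in it. On the interval, $z(s)$ and $\nu(s)$ are smooth and have nonzero entries. In both cases some entry $z_i$ is positive. Let $j$ be the other index.

Choose $r_0>0$ with $\phi(z_i(s_0))+r_0\nu_i(s_0)=0$. Choose a smooth function $r(s)$ near $s_0$, with $r(s_0)=r_0$, that keeps $\phi(z_j(s))+r(s)\nu_j(s)$ constant. The point $y(s)=J^{-1}(Jz(s)+r(s)\nu(s))$ projects to $z(s)$. Since $q-1>1$,
$$\|y(s)-y(s_0)\|=O(|s-s_0|^{q-1})=o(|s-s_0|).$$
But $\|z(s)-z(s_0)\|\ge|s-s_0|$, a contradiction.

*Step 3. The case $p>2$.* If $g$ were linear on one of the intervals, two distinct points $z,z'$ would share a normal $\nu$ with nonzero entries. Since $q-1<1$,
$$J^{-1}(Jz+r\nu)-J^{-1}(Jz'+r\nu)\to0\quad\text{as }r\to\infty.$$
These points project to $z$ and $z'$, which contradicts nonexpansiveness.

Hence $sg(s)$ is a positive constant on each interval. By continuity it has no zeros in $U$, so $U\subset(0,\infty)$ and $g(s)=\gamma/s$ on all of $U$. By (4.1), $B\subset[0,\infty)^2$. A normal on $\Sigma$ with another sign pattern would, by the same reasoning, place $B$ in another quadrant. Thus $\Sigma$ is exactly this arc.

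The two sets $\operatorname{int}B\cap\{x_1x_2>\gamma\}$ and $\operatorname{int}B\cap\{x_1x_2<\gamma\}$ are connected, being convex in logarithmic coordinates. Neither meets $\partial Q$. The first contains midpoints of chords of the arc, so it lies in $Q$. The second contains points below the graph of $g$, so it is disjoint from $Q$. Taking closures completes the proof. □

**Lemma 4.3.** *Let $p>2$, let $V$ be finite, and let $\sigma\in\{-1,1\}^V$ and $z\in(0,\infty)^V$. With the notation (3.2), put*
$$\Phi(\vartheta,y')=\sum_{i\in V}\sigma_i\big[z_i(\vartheta)^p-z_i(\vartheta)\phi(y_i')\big].$$
*Suppose that $\Phi(0,y)=0$ and that $t_i:=\phi(y_i/z_i)\le1$ for all $i$. Then, near $(0,y)$, the zero set of $\Phi$ is the graph of a $C^1$ function $\vartheta(y')$. The derivative of $y'\mapsto z(\vartheta(y'))$ at $y$ has norm $L(\pi,t)$ on $\ell_p(V)$.*

*Proof.* The function $\Phi$ is $C^1$. At $(0,y)$,
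$$\partial_\vartheta\Phi=\|z\|^p\Big(p-\sum_i\pi_it_i\Big)>0,$$
$$\|\nabla_{y'}\Phi\|_q=(p-1)\big\|(z_i|y_i|^{p-2})_i\big\|_q=(p-1)\|z\|^{p-1}\Big(\sum_i\pi_i|t_i|^\kappa\Big)^{1/q}.$$
The implicit function theorem applies. The derivative has rank at most one, and its norm is $\|z\|\,\|\nabla_{y'}\Phi\|_q/\partial_\vartheta\Phi=L(\pi,t)$. □

We can now prove the classification.

**Theorem 4.1.** *Let $Q\subset\ell_p(I)$ be nonempty, closed and convex.*

(i) *For $1<p<2$, $\Pi_Q$ is nonexpansive if and only if $Q$ is a box.*

(ii) *For $p>2$, $\Pi_Q$ is nonexpansive if and only if $Q$ is hyperbolic and Condition (L) holds for one, equivalently every, representation (3.1).*

*Proof.* Suppose that $\Pi_Q$ is nonexpansive. By Lemmas 4.1 and 4.2, each $Q_{ij}$ is a box or has the form described in Lemma 4.2. By (2.3), $Q$ is hyperbolic, and it is a box if $p<2$. This proves (i).

From now on, let $p>2$ and fix a representation (3.1). For a slide $(H,z)$ and $y\in\mathbb R^V$, the numbers $t_i=\phi(y_i/z_i)$ have the form in (3.3) exactly when
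$$\big(z_i^p-z_i\phi(y_i)\big)_{i\in V}=\|z\|^p\sum_{ij\in H}\mu_{ij}(\mathbf e_i+\mathbf e_j). \tag{4.2}$$
In that case $t_i\le1$ and $\Phi(0,y)=0$, so Lemma 4.3 applies.

*Step 1. Necessity of (L).* Take a slide $(H,z)$. By continuity, it suffices to treat strictly positive $\mu_{ij}$. Define $y$ by (4.2). For $y'$ near $y$, put $z'=z(\vartheta(y'))$.

The vector $((z_i')^p-z_i'\phi(y_i'))_i$ lies in $\sigma^\perp$ and is close to the vector (4.2). Since $H$ is connected, the vectors $\mathbf e_i+\mathbf e_j$, $ij\in H$, span $\sigma^\perp$. Hence this vector is again a positive combination of them.

Extend $z'$ to a point $\hat z'\in Q$. Extend $y'$ to $\hat y'$ by using the same values as $\hat z'$ outside $V$. Then $J\hat y'-J\hat z'$ is a positive combination of the vectors $-\mathbf e_i/z_i'-\mathbf e_j/z_j'$, $ij\in H$. These lie in $N_Q(\hat z')$, because for $x\in Q$
$$\frac{x_i}{z_i'}+\frac{x_j}{z_j'}\ge2\sqrt{\frac{x_ix_j}{\gamma_{ij}}}\ge2.$$
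So $\Pi_Q\hat y'=\hat z'$. Apply nonexpansiveness to two such points and take $p$-th powers. The coordinates outside $V$ cancel, and therefore $y'\mapsto z'$ is nonexpansive near $y$. Lemma 4.3 gives $L(\pi,t)\le1$.

*Step 2. Sufficiency for finite $I$.* For a set $\mathcal A$ of the inequalities defining $Q$, including those of the box, let $Y_{\mathcal A}$ consist of the points $y$ such that exactly the inequalities in $\mathcal A$ are active at $z=\Pi_Qy$. Consider the graph on $I$ formed by the active edges, and let $V$ be one of its components. There are three cases.

(a) $V$ contains an odd cycle or a vertex with an active box constraint. The active equalities then determine $z|_V$, so $z|_V$ is constant on $\overline{Y_{\mathcal A}}$.

(b) $V=\{i\}$ and no constraint on $x_i$ is active. Then $z_i=y_i$ on $\overline{Y_{\mathcal A}}$.

(c) $V$ is bipartite with nonempty edge set $H$ and has no active box constraint. For $y\in Y_{\mathcal A}$, the pair $(H,z|_V)$ is then a slide. Let $h\in\mathbb R^V$ satisfy $h_i+h_j\ge0$ on $H$. Replacing $z_i$ by $z_ie^{sh_i}$ for $i\in V$ keeps the point in $Q$ for small $s>0$. Hence (2.1) gives
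$$\sum_{i\in V}h_i\big(z_i^p-z_i\phi(y_i)\big)\ge0.$$
By Farkas' lemma, (4.2) holds for $z|_V$ and $y|_V$ with some $\mu_{ij}\ge0$. Thus $\Phi=0$ and $t_i\le1$, and Condition (L) gives $L(\pi,t)\le1$. These three relations extend to $\overline{Y_{\mathcal A}}$ by continuity. The active equalities confine $z|_V$ to a single curve (3.2). So Lemma 4.3 yields
$$\|(\Pi_Qy'-\Pi_Qy)|_V\|\le(1+o(1))\,\|(y'-y)|_V\|\quad\text{as }y'\to y\text{ in }\overline{Y_{\mathcal A}}.$$

The same estimate is trivial in cases (a) and (b). We sum its $p$-th power over the components. Finitely many closed sets $\overline{Y_{\mathcal A}}$ cover the space, so
$$\limsup_{y'\to y}\frac{\|\Pi_Qy'-\Pi_Qy\|}{\|y'-y\|}\le1\quad\text{for every }y.$$
The mean value inequality along segments shows that $\Pi_Q$ is nonexpansive.

*Step 3. Sufficiency for $I=\mathbb N$.* Let $z=\Pi_Qy$ and $z'=\Pi_Qy'$, and let $m$ be their coordinatewise maximum. Increasing coordinates within $B$ preserves membership in $Q$. In particular, $m\in Q$. Put
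$$Q^n=\{x\in Q:x_i=m_i\text{ for all }i>n\}.$$
In the first $n$ coordinates this is a hyperbolic set, since edges leading to later coordinates become box constraints. Its slides are slides of $Q$. By Step 2, $\Pi_{Q^n}$ is nonexpansive.

The points $(z_1,\dots,z_n,m_{n+1},\dots)$ lie in $Q^n$ and tend to $z$. Lemma 2.1 therefore gives $\Pi_{Q^n}y\rightharpoonup z$, and likewise $\Pi_{Q^n}y'\rightharpoonup z'$. Hence $\|z-z'\|\le\|y-y'\|$. □

**Theorem 4.2.** *Let $1<p<\infty$, $p\ne2$, and $|I|\ge2$.*

(i) *If $|I|\ge3$, every hyperbolic subset of $\ell_p(I)$ has a nonexpansive Bregman projection if and only if $2<p\le p_0$.*

(ii) *If $|I|=2$, the same holds if and only if $2<p\le4$.*

(iii) *Some nonempty closed convex subset of $\ell_p(I)$ other than a box has a nonexpansive Bregman projection if and only if $2<p<p_1$.*

*Proof.* By Theorem 4.1, we may assume $p>2$ and test Condition (L). Examples in two or three coordinates extend to $\ell_p(I)$ by leaving the other coordinates free.

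(i) Put $\rho=q/(p-1)=p/(p-1)^2$. Then $\kappa=(p-2)\rho$ and $1-\kappa=(p-1)^{-2}$, so
$$\max_{v\ge0}(v^\kappa-\rho v)=\frac{(p-2)^{p(p-2)}}{(p-1)^2},\qquad1+\rho=\frac{p^2-p+1}{(p-1)^2}.$$
Consider the inequality
$$|t|^\kappa\le1+\rho(1-t)\quad\text{for all }t\le1. \tag{4.3}$$
It is trivial for $0\le t\le1$. By the two formulas above and Lemma 2.4, it holds for all $t\le 1$ if and only if $p\le p_0$.

Suppose that (4.3) holds, and put $\bar t=\sum_i\pi_it_i$. Bernoulli's inequality gives
$$\sum_i\pi_i|t_i|^\kappa\le1+q\,\frac{1-\bar t}{p-1}\le\Big(\frac{p-\bar t}{p-1}\Big)^q.$$
Thus $L\le1$ for every slide.

If $p>p_0$, choose $v>0$ with $v^\kappa-1>\rho(1+v)$. Consider
$$Q=\{x\in[0,\infty)^3:x_1x_2\ge1,\ x_2x_3\ge R\}.$$
The two edges, together with $z=(1,1,R)$, form a slide. Here $\pi=(\eta/2,\eta/2,1-\eta)$ with $\eta=2/(2+R^p)$. The choice $\mu_{12}=\eta(1+v)/2$, $\mu_{23}=0$ gives $t=(-v,-v,1)$. Condition (L) then requires
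$$1+\eta(v^\kappa-1)\le\Big(1+\frac{\eta(1+v)}{p-1}\Big)^q=1+\eta\rho(1+v)+O(\eta^2).$$
This fails for large $R$.

(ii) For a single edge with multiplier $\mu$,
$$L=\frac{(p-1)S^{1/q}}{p-1+2\mu},\qquad S=\sum_{i=1}^2\pi_i\Big|1-\frac\mu{\pi_i}\Big|^\kappa=\sum_{i=1}^2\pi_i^{1-\kappa}|\pi_i-\mu|^\kappa. \tag{4.4}$$
Jensen's inequality gives
$$S\le(|\pi_1-\mu|+|\pi_2-\mu|)^\kappa\le\max\{1,2\mu-1\}^\kappa.$$
Hence $L\le1$ for $\mu\le1$. For $\mu\ge1$, write $2\mu-1=s^{p-1}$ with $s\ge1$. Since $\kappa/q=(p-2)/(p-1)$,
$$L\le\frac{(p-1)s^{p-2}}{p+s^{p-1}},\quad\text{with equality if }\pi_1=\pi_2. \tag{4.5}$$
For $b>0$ we have
$$\max_{s\ge0}\big[(p-1)s^{p-2}-bs^{p-1}\big]=\Big(\frac{p-2}b\Big)^{p-2}, \tag{4.6}$$
attained at $s=(p-2)/b$. Take $b=1$ and use Lemma 2.4. For $p\le4$, the right side of (4.5) is at most $1$. For $p>4$, it exceeds $1$ at $s=p-2$, so the set $\{x\ge0:x_1x_2\ge1\}$ violates (L) at $z=(1,1)$.

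(iii) For $\mu\ge1$, now write $\mu-1=s^{p-1}$, and put
$$L_0(\mu)=\frac{(p-1)s^{p-2}}{p+1+2s^{p-1}}.$$
By (4.6) with $b=2$ and Lemma 2.4, $L_0<1$ on $[1,\infty)$ if $p<p_1$, whereas $L_0(\mu)\ge1$ for some $\mu>1$ if $p\ge p_1$.

Let $p\ge p_1$, and suppose that $Q$ is not a box but $\Pi_Q$ is nonexpansive. By (2.3), some $Q_{ij}$ is not a box. By Lemmas 4.1 and 4.2, this set has a nonexpansive projection and possesses a slide. For $\mu>1$, both numbers $|1-\mu/\pi_k|$ exceed $\mu-1$. Hence $L>L_0(\mu)$, and (L) fails for a suitable $\mu$. This is a contradiction.

Let $p<p_1$. By (4.5), there is $\mu_0>1$ such that $L\le1$ for all $\mu\ge\mu_0$ and all $\pi$. The last expression in (4.4) shows that $L$ extends continuously to $(\pi_2,\mu)\in[0,1]\times[1,\mu_0]$. At $\pi_2=0$ it equals $L_0(\mu)<1$. By compactness, there is $\eta>0$ such that $L\le1$ for all $\mu\ge0$ whenever $\pi_2\le\eta$. Every slide of
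$$\{x:x_1\ge R,\ x_2\ge0,\ x_1x_2\ge1\}$$
has $\pi_2\le R^{-2p}$. For large $R$ this set satisfies (L), and it is not a box. □

## 5. APPLICATIONS

5.1. **The split minimization algorithm.** When $r_{i,n}\ne0$, the step size rule of [5] allows any $\tau_{i,n}>\varepsilon$ with
$$\tau_{i,n}^{q-1}<\frac{q\|r_{i,n}\|^p}{C_q\|T_i^*Jr_{i,n}\|^q}-\varepsilon. \tag{5.1}$$
Here $C_q$ is a smoothness constant of $E^*$ and $\varepsilon>0$ is small.

**Theorem 5.1.** *Let $2<p<p_1$, and let $Q\subset E=\ell_p(I)$ be any set other than a box with nonexpansive $\Pi_Q$. There is a solvable problem (1.1) with the following properties.*

(i) *$N=1$, $E_1=\mathbb R$, and $f_0,f_1$ are the indicator functions of $Q$ and of a half-line. In particular, all proximal operators are nonexpansive.*

(ii) *For some $y\notin Q$, iteration (1.2) with $u=x_0=x_1=y$, $\beta_{i,n}=1/2$ and $\tau_{i,n}=\tau$ gives $x_n=y$ for all $n$, whatever $\tau$, $\alpha_n$, $\theta_n$ and $\lambda_n^i$ are.*

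(iii) *Every sufficiently small $\tau>0$ obeys the step size rule along this sequence, for small $\varepsilon$.*

*Proof.* By (2.3) and Lemmas 4.1 and 4.2, after changes of sign some $Q_{ij}$ is contained in $\{x_ix_j\ge\gamma\}\cap(0,\infty)^2$ and contains an open arc of the bounding hyperbola. Choose a point $\zeta$ of the arc with distinct coordinates.

We first lift $\zeta$ to $Q$. By approximating points of the arc on both sides of $\zeta$, choose $c',c''\in Q$ such that each coordinate of $\zeta$ lies strictly between the corresponding coordinates of $c'$ and $c''$. Take $d^k\in Q$ with $(d_i^k,d_j^k)\to\zeta$. The points $\operatorname{med}(c',c'',d^k)$ lie in $Q$ and in a compact box. A cluster point $z\in Q$ satisfies $(z_i,z_j)=\zeta$.

For $r>0$, the point $y_r=J^{-1}\big(Jz-r(\mathbf e_i/z_i+\mathbf e_j/z_j)\big)$ projects to $z$ and lies outside $Q$. As $r\to0$, the vector $r^{1-p}J(y_r-z)$ tends to a positive multiple of
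$$\xi_0=-z_i^{-(p-1)^2}\mathbf e_i-z_j^{-(p-1)^2}\mathbf e_j.$$
Since $z_i\ne z_j$ and $p\ne2$, $\xi_0$ does not annihilate the tangent vector $z_i\mathbf e_i-z_j\mathbf e_j$ of the arc. So there is $c\in Q$ with $\langle\xi_0,c-z\rangle>0$. For small $r$, the vectors $y=y_r$ and $\xi=J(y-\Pi_Qy)$ therefore satisfy
$$\delta:=\langle\xi,c-y\rangle>0. \tag{5.2}$$

Put $a=\delta^{-1/q}$ and $T_1x=a\langle\xi,x\rangle$. Let $f_1$ be the indicator function of $[T_1c,\infty)$. Then $c$ solves (1.1). At $w_n=y$ we have $r_{1,n}=-a\delta$, so
$$T_0^*Jr_{0,n}=\xi,\qquad T_1^*Jr_{1,n}=-a^p\delta^{p-1}\xi=-\xi.$$
The two terms in (1.2) cancel, and (ii) follows by induction. The fractions in (5.1) are positive and independent of $n$, which gives (iii). □

**Remark 5.1.** Such sets $Q$ exist by Theorem 4.2(iii), so [5, Theorem 4.1] does not hold as stated. The step of its proof that fails here is the use of (1.4), which contradicts (5.2). Among the sets with nonexpansive Bregman projection, (1.4) thus holds exactly for boxes.

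5.2. **Proximal operators of general objectives.**

**Corollary 5.1.** *Let $f$ be proper, convex and lower semicontinuous on $\ell_p(I)$, with $Q=\arg\min f\ne\emptyset$.*

(i) *If $\mathrm{Prox}_{\lambda f}$ is nonexpansive for arbitrarily large $\lambda$, then $Q$ is hyperbolic. If, in addition, $p<2$ or $p\ge p_1$, then $Q$ is a box.*

(ii) *If $p>2$ and $\mathrm{Prox}_{\lambda f}$ satisfies (1.3) for arbitrarily large $\lambda$, then $Q$ is a single point or the whole space.*

*Proof.* Let $z_\lambda=\mathrm{Prox}_{\lambda f}(y)$. Comparison with $\Pi_Qy$ gives
$$\lambda\big(f(z_\lambda)-\min f\big)+\Delta_p(y,z_\lambda)\le\Delta_p(y,\Pi_Qy).$$
By Lemma 2.1, $z_\lambda\rightharpoonup\Pi_Qy$ as $\lambda\to\infty$. Since the norm is weakly lower semicontinuous, both nonexpansiveness and (1.3) pass to $\Pi_Q$. Part (i) now follows from Theorems 4.1 and 4.2.

For (ii), let $z=\Pi_Qy$ and $c\in Q$. Applying (1.3) to $y$ and $z+s(c-z)$ gives $\|y-z\|\le\|y-z+s(z-c)\|$ for $0\le s\le1$. Differentiation at $s=0$ yields (1.4) for $\Pi_Q$. By Remark 5.1, $Q$ is a box.

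Suppose that this box is neither a point nor the whole space. Since $|I|\ge2$, there are indices $i\ne j$ such that $B_i$ is nondegenerate and $B_j\ne\mathbb R$. Choose two points that differ by $s(\mathbf e_i+\mathbf e_j)$, $s>0$, whose $i$-th coordinates lie in $B_i$ and whose $j$-th coordinates lie outside $B_j$ on the same side. Then (1.3) reads $2s^2\le2^{2/p}s^2$, which is false for $p>2$. □

## 6. EXAMPLES

**Example 6.1.** Let $p>2$ and $Q=\{x\in\ell_p^2:x\ge0,\ x_1x_2\ge1\}$. Every slide has $V=I$, so Steps 1 and 2 in the proof of Theorem 4.1 show that the Lipschitz constant of $\Pi_Q$ is $\max\{1,\sup L\}$. The right side of (4.5) is maximal at $s^{p-1}=p(p-2)$. Hence
$$\operatorname{Lip}(\Pi_Q)=\max\Big\{1,\Big(\frac{(p-2)^{p-2}}p\Big)^{1/(p-1)}\Big\}.$$
For $p=4$, the derivative of $\Pi_Q$ has norm exactly $1$ at $(-2,-2)$, a point that projects to $(1,1)$. For $p=5$, the Lipschitz constant is $(27/5)^{1/4}\approx1.52$.

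**Example 6.2.** Let $p=3$ and $Q=\{x\in\ell_3^2:x\ge0,\ x_1x_2\ge3\}$. By Theorem 4.2(ii), $\Pi_Q$ is nonexpansive. For $y=(1/2,\sqrt{35}/2)$ and $z=(1,3)$, we have $Jy-Jz=-(3,1)/4\in N_Q(z)$, so $\Pi_Qy=z$. Take $c=(1/4,12)\in Q$. Since $0<3-y_2<1/20$,
$$\langle J(y-z),c-y\rangle=\frac1{16}-(3-y_2)^2(12-y_2)>\frac1{16}-\frac{10}{400}>0.$$
This is (5.2). The construction of Theorem 5.1 therefore gives an explicit planar problem on which (1.2) stays at a non-solution.

## 7. CONCLUSION

For the kernel $\|\cdot\|^p/p$ on $\ell_p$, $p\ne2$, we characterized the closed convex sets with nonexpansive Bregman projection. Sets other than boxes occur precisely for $2<p<p_1$, and each of them yields a split minimization problem on which algorithm (1.2) can stall. The nonexpansiveness stated in [5] is thus available only for a narrow class of constraint sets, and assuming it does not repair the convergence theorem. Our proofs use individual coordinates and do not cover nonatomic $L_p$ spaces or other kernels.
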